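# Learning fractals exactly in polynomial time — the role of overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of identifying a self-similar figure *exactly*, that is, with zero error in the Hausdorff metric. We use the hypothesis space of Sugiyama, Hirowatari, Tsuiki and Yamamoto, in which a figure is generated by finitely many dyadic cubes. Our main result is that every figure with non-overlapping generators can be identified in polynomial time from random positive examples alone. Unlike known guarantees for probabilistic automata, the result needs no distinguishability assumption. It rests on a rigidity theorem: two non-overlapping self-similar measures that agree to a suitable inverse-polynomial accuracy have the same support. With overlaps, rigidity fails and exponentially many digits of data can be necessary, even when all generators have comparable probabilities. For uniformly distributed examples, the Hausdorff dimension determines the exponent of the cost in the non-overlapping case, up to a constant factor. Finally, in every fixed dimension, membership and equivalence queries make the entire hypothesis space exactly learnable in polynomial time.

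**Keywords** Self-similar set · Exact learning · Positive data · Hausdorff dimension · Prefix code · Query learning

## 1 Introduction

A self-similar set is an infinite object with a finite description. A learner that finds this description can classify data at every resolution, including resolutions that it has never observed. This is the attraction of fractals as hypotheses.

Sugiyama et al (2013) turned this idea into a theory of binary classification within the model of Gold (1967). A hypothesis is a finite set of words, each word names a dyadic cube, and the cubes generate a self-similar figure. They proved that these figures are identifiable in the limit from positive and negative examples, but not from arbitrary presentations of positive examples. They also proposed the Hausdorff dimension as a measure of the complexity of learning. Their learners enumerate hypotheses, however, and no bound on the time to convergence is given. This leaves the question of whether exact learning of fractals is feasible.

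We first consider data consisting of random points of the figure, read to finite precision. It is easy to collect a short list of cubes that includes all generators. The difficulty is to discard the others. A cube may contain an almost perfect copy of the whole figure, whose first flaw lies many generations deep. Accepting that cube changes the figure, and a sample of polynomial size cannot reveal a flaw of exponentially small probability.

We prove that flaws cannot hide in this way when the generators have disjoint interiors, and that they can when the generators overlap. Overlaps do occur in this hypothesis space. Section 6 of Sugiyama et al (2013) treats the open set condition as automatic, but it fails for the hypothesis $\{\mathtt0,\mathtt1,\mathtt{01}\}$.

Let $L$ bound the lengths of the words of the target, and let $p$ bound their probabilities from below. Our contributions are as follows:

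1. We identify every non-overlapping figure in $[0,1]^d$ from random positive examples, with confidence $1-\delta$, in time polynomial in $d$, $L$, $1/p$ and $\log(1/\delta)$ (Theorem 4.8). The output is non-overlapping and no larger than the target hypothesis. The key step is a rigidity theorem (Theorem 4.6).
2. We construct overlapping figures with $N$ generators of comparable probabilities whose identification requires $2^{\Omega(N^{1/7})}$ digits of data (Theorem 5.1 and Corollary 5.3).
3. For uniform examples from non-overlapping figures of Hausdorff dimension at most $s$, we show that the cost of exact learning is $2^{\Theta(sL)}$, up to factors polynomial in $d$ and $L$ (Theorem 6.1).
4. For fixed $d$, we identify every figure of the hypothesis space in polynomial time with queries (Theorem 7.2). Without queries, distribution-free classification is cryptographically hard (Proposition 7.3).

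Section 2 reviews earlier work and Section 3 defines the learning problems. Sections 4 to 7 prove the four results in order, and Section 8 concludes.

## 2 Related Work

The inverse problem for iterated function systems goes back to Barnsley et al (1986). Ruhl and Hartenstein (1997) proved a form of optimal fractal coding NP-hard. Practical methods include expectation-maximization (Bloem and de Rooij 2017) and trained estimators followed by gradient refinement (Yamaguti 2026). They handle more general maps than ours, but carry no guarantee of exact recovery. We know of no earlier polynomial bound for the exact identification problems treated here.

Random positive data permit identification in the limit in great generality (Angluin 1988), and Rossmanith and Zeugmann (2001) developed learners that halt with a correct answer with high probability. A non-overlapping hypothesis with probabilities is a special probabilistic deterministic automaton. Such automata are identifiable in the limit by merging states with similar futures (Carrasco and Oncina 1999), and our learner uses a test of this familiar kind.

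The polynomial bounds known for such tests depend on a lower bound for the distance between distinct states (Ron et al 1998; Clark and Thollard 2004). Spectral methods need conditioning assumptions (Mossel and Roch 2005). Liu and Moitra (2024) remove such assumptions by using conditional queries, and their conclusion is approximation in total variation, which does not determine the support. In our setting distinct states can be arbitrarily close, the data are passive, and the support is recovered exactly.

The rigidity theorem is related in spirit to the periodicity theorem of Fine and Wilf (1965) and its extension to trees by Giammarresi et al (1998). Those theorems concern exact periods, whereas we must control the growth of errors in approximate periods. Our lower bound uses polynomials with bounded coefficients and a zero of high order, a subject studied by Borwein et al (1999).

The languages of infinite words underlying our figures can be learned with queries in time polynomial in the size of a deterministic automaton (Maler and Pnueli 1995). Later results also measure size by deterministic automata or families of them (Angluin and Fisman 2022; Bohn et al 2025). A deterministic automaton can be exponentially larger than the hypothesis, while general nondeterministic automata are cryptographically hard to learn even with queries (Angluin and Kharitonov 1995). Our query learner adapts the diagnosis of false rules due to Shapiro (1981) and Angluin (1987b).

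## 3 Formalization of Learning

Let $A=\{\mathtt0,\mathtt1\}^d$. A sequence $\xi\in A^\omega$ lists the binary digits of a point $\rho(\xi)\in[0,1]^d$. A word $u\in A^*$ names the closed cube $\rho(u)=\rho(uA^\omega)$, of side $2^{-|u|}$. Two words are *comparable* if one is a prefix of the other.

A *hypothesis* is a nonempty finite set $H$ of nonempty words. We write $H^*$, $H^+$ and $H^\omega$ for the finite, nonempty finite and infinite concatenations of its words. Its figure is $\kappa(H)=\rho(H^\omega)$. This is the attractor of the homotheties that map the unit cube onto the cubes $\rho(h)$, $h\in H$.

A word $u$ is *positive* for a figure $K$ if $\rho(u)\cap K\neq\emptyset$, and *negative* otherwise. The error of a hypothesis $G$ is the Hausdorff distance $d_{\mathrm H}(K,\kappa(G))$.

**Definition 3.1 (Non-overlapping hypothesis)** A hypothesis is *non-overlapping* if its cubes have disjoint interiors. Equivalently, it is prefix-free: no two of its words are comparable.

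**Definition 3.2 (Random examples)** An *$(L,p)$-source* is a hypothesis $H$ with a probability distribution $P$ on it, such that $|h|\le L$ and $P(h)\ge p$ for all $h\in H$. Its *measure* $\mu$ is the law of $h_1h_2\cdots$, where the $h_i$ are independent with law $P$. A *random example of level $n$* consists of the first $n$ letters of a fresh sample from $\mu$.

Thus an example is a truncated random point of a self-similar measure on $\kappa(H)$. The learner chooses the level, and does not see the boundaries between the words $h_i$. We write $\mu(u)$ for $\mu(uA^\omega)$ and call it the *mass* of $u$. We may assume that $1/p$ is an integer.

**Definition 3.3 (Queries)** A *membership query* asks whether a word is positive for the target $K$. An *equivalence query* presents a hypothesis $G$. Unless $\kappa(G)=K$, the answer is a *counterexample*, a word that is positive for exactly one of the two figures.

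## 4 Exact Learning from Random Examples

Throughout this section, $(H,P)$ is a non-overlapping $(L,p)$-source with measure $\mu$, and
$$M=8L/p.$$

### 4.1 Defects and Cuts

The *defect* of a word $u$ is
$$D(u)=\sup_{z\in A^*}|\mu(uz)-\mu(u)\mu(z)|.$$
It measures how far the part of $\mu$ below $u$ is from a scaled copy of $\mu$. Since $H$ is prefix-free, $\mu(hz)=P(h)\mu(z)$ for $h\in H$, and so $D(h)=0$.

*Example 4.1* Let $H=\{\mathtt1,\mathtt{01},\dots,\mathtt0^{L-1}\mathtt1\}$, with $P(h)$ proportional to $2^{-|h|}$. The word $\mathtt0$ has defect $O(2^{-L})$, and accepting it as a generator would wrongly turn the figure into $[0,1]$. For $H=\{\mathtt0,\mathtt1\}^2$ with nearly equal probabilities, the same word can have an arbitrarily small positive defect, and accepting it is harmless.

We shall prove that every sufficiently small defect is harmless, with a threshold that is only polynomially small.

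**Lemma 4.2 (Propagation of defects)**

1. *For all words $u,v$, we have $\mu(u)D(v)\le D(uv)+2D(u)$.*
2. *Let $y=x_1\cdots x_k$ with all $D(x_i)\le\tau$, and put $q=\prod_i\mu(x_i)$. Then $|\mu(yz)-q\mu(z)|\le k\tau$ for every $z$. In particular, $|\mu(y)-q|\le k\tau$ and $D(y)\le2k\tau$.*

*Proof* The first claim follows from the identity
$$\begin{aligned}\mu(u)[\mu(vz)-\mu(v)\mu(z)]={}&[\mu(uvz)-\mu(uv)\mu(z)]-[\mu(uvz)-\mu(u)\mu(vz)]\\&+[\mu(uv)-\mu(u)\mu(v)]\,\mu(z).\end{aligned}$$
For the second, remove $x_1,\dots,x_k$ one at a time. Each removal contributes an error of at most $\tau$. □

For $t>0$, define the *cut* $X_t$ to be the set of prefix-minimal words among the nonempty words of positive mass and defect at most $t$. Put
$$n(t)=\#X_t,\qquad f(t)=\min_{x\in X_t}\mu(x),\qquad F(t)=\frac{n(t)-1}{f(t)}.$$

**Lemma 4.3 (Cuts)**

1. *Every $x\in X_t$ is a prefix of a word of $H$, so $\mu(x)\ge p$. Every word of positive mass is comparable with a word of $X_t$, and $\sum_{x\in X_t}\mu(x)=1$.*
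2. *The function $F$ is nonincreasing, and $F\le p^{-2}$.*
3. *If $\#H\ge2$ and $t\le1/M$, then $F(t)\ge1$.*

*Proof* Every word of positive mass is comparable with some $h\in H$. Every $h\in H$ has a prefix in $X_t$, because $D(h)=0$. These two facts give the first claim.

If $t\le t'$, each word of $X_t$ has a unique prefix in $X_{t'}$. This map is onto, since both cuts have total mass one. Hence $n(t)\ge n(t')$ and $f(t)\le f(t')$. Also $n(t)\le1/p$ and $f(t)\ge p$. This proves the second claim.

For the third, it suffices to exclude $X_t=\{x\}$. In that case $\mu(x)=1$, and Lemma 4.2 gives $\mu(x^L)\ge1-Lt>1-p$. But $x^L$ then has a prefix $h\in H$, whose mass is $P(h)\le1-p$. □

### 4.2 Rigidity of Non-overlapping Figures

We look for a cut over which every word of $H$ factors. The obstruction is a word of small defect that ends in the middle of a factor.

Fix $0<\tau\le M^{-5}$. Each $y\in X_\tau^*$ factors uniquely as $x_1\cdots x_k$ with $x_i\in X_\tau$. Define
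$$q(y)=\prod_{i=1}^k\mu(x_i),\qquad \Gamma(y)=\frac{k+1}{q(y)}.$$
A *leak at $\tau$* is a pair $(y,r)$, where $y\in X_\tau^*$ and $r$ is a nonempty proper prefix of a word of $X_\tau$, such that
$$\Gamma(y)\le M\quad\text{and}\quad D(yr)\le\tau/\Gamma(y).$$
The next lemma shows that every leak forces a definite decrease of $F$.

**Lemma 4.4 (Cost of a leak)** *If there is a leak at $\tau\le M^{-5}$, then there is $\Gamma\in[2,M]$ such that*
$$F(\tau\Gamma^{-4})\ge\sqrt\Gamma\,F(\tau\Gamma^4).$$

*Proof* Choose a leak $(y,r)$ for which $y=x_1\cdots x_k$ has the fewest factors. We have $k\ge1$, because $D(r)>\tau$ by the definition of the cut. Put
$$q=q(y),\qquad\Gamma=\Gamma(y)\in[2,M],\qquad t_-=\tau\Gamma^{-4},\qquad t_+=\tau\Gamma^4,$$
and let $u_i=x_1\cdots x_i$ for $0\le i\le k$. By Lemma 4.2,
$$\left|\frac{\mu(u_i)}{q(u_i)}-1\right|\le\frac{k\tau}{q}\le M^{-4}\le\min\left\{\frac1{100},\frac1{2(k+1)}\right\}.\tag{1}$$

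*Step 1: every nonempty prefix of $y$ has defect greater than $t_-$.* Consider first a prefix $u_ir'$, where $i<k$ and $r'$ is a nonempty proper prefix of $x_{i+1}$. By minimality, $(u_i,r')$ is not a leak. Since $\Gamma(u_i)\le\Gamma$, we get $D(u_ir')>\tau/\Gamma>t_-$.

Now consider $u_i$ with $i\ge1$, and write $y=u_iy'$. We have $\Gamma(y')\le\Gamma$ and $(y',r)$ is not a leak, so $D(y'r)>\tau q(y')/k$. Lemma 4.2 and (1) give
$$2D(u_i)\ge\mu(u_i)D(y'r)-D(yr)>\tau q\left[\frac1k\Bigl(1-\frac1{2(k+1)}\Bigr)-\frac1{k+1}\right]=\frac{\tau q}{2k(k+1)}.$$
Thus $D(u_i)>\tau/(4\Gamma^2)\ge t_-$.

*Step 2: below each $u_i$, the cut $X_{t_-}$ refines a copy of $X_{t_+}$.* Let
$$S_i=\{z:u_iz\in X_{t_-}\}.$$
The word $u_i$ has positive mass and, by Step 1, has no prefix in $X_{t_-}$. Hence $S_i$ is a prefix-free set of at most $1/p$ nonempty words. The numbers $\mu(u_iz)/\mu(u_i)$, $z\in S_i$, are at least $p$ and sum to one.

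For $z\in S_i$, Lemma 4.2 and (1) give
$$D(z)\le\frac{t_-+4k\tau}{0.99\,q}\le5\Gamma\tau\le t_+$$
and
$$\left|\mu(z)-\frac{\mu(u_iz)}{\mu(u_i)}\right|\le\frac{2k\tau}{0.99\,q}\le3M^{-4}\le\frac{p^2}{100}.$$
Consequently,
$$\mu(z)\ge0.99\,\frac{\mu(u_iz)}{\mu(u_i)}>0,\qquad\sum_{z\in S_i}\mu(z)>1-p.\tag{2}$$
So every word of $S_i$ has a prefix in $X_{t_+}$. Conversely, every word of $X_{t_+}$ is a prefix of some word of $S_i$. Otherwise its mass, which is at least $p$, would be missing from the sum in (2).

*Step 3: comparison of the two cuts.* Let $i<k$. The set $S_i$ contains $x_{i+1}S_{i+1}$. All these words have the same prefix in $X_{t_+}$, because $D(x_{i+1})\le t_+$. By Step 2, each of the other $n(t_+)-1$ words of $X_{t_+}$ accounts for a further word of $S_i$. Therefore
$$\#S_i\ge\#S_{i+1}+n(t_+)-1.$$
Since $\#S_k\ge n(t_+)$ and $S_0=X_{t_-}$, we obtain
$$n(t_-)-1\ge(k+1)\bigl(n(t_+)-1\bigr).$$

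Next choose $z\in S_k$ extending a word of least mass in $X_{t_+}$. By (1) and (2),
$$f(t_-)\le\mu(yz)\le\frac{1.01}{0.99}\,q\,\mu(z)\le\sqrt2\,q\,f(t_+).$$
The last two displays yield $F(t_-)\ge(\Gamma/\sqrt2)F(t_+)\ge\sqrt\Gamma\,F(t_+)$. □

**Lemma 4.5 (A threshold without leaks)** *If $\#H\ge2$, some $\tau\in[M^{-70},M^{-5}]$ has no leak.*

*Proof* Suppose otherwise. Lemma 4.4 then places each point of $[-70\ln M,-5\ln M]$ at the center of an open interval of length $8\ln\Gamma$. Between its endpoints, the nonincreasing function $x\mapsto\ln F(e^x)$ drops by at least $\frac12\ln\Gamma$, which is one sixteenth of the length.

All endpoints are at most $-\ln M$. In that range the function takes values in $[0,2\ln(1/p)]$, by Lemma 4.3. So any finite disjoint family of these intervals has total length less than $32\ln M$.

Take a minimal finite subcover and order it by left endpoints. Its odd-numbered intervals are disjoint, and so are its even-numbered intervals. Its total length is therefore less than $64\ln M$. But it covers an interval of length $65\ln M$. □

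**Theorem 4.6 (Rigidity)** *There is a prefix-free set $X$ with $X^\omega=H^\omega$ such that $X^+$ contains every word $w$ satisfying*
$$1\le|w|\le L,\qquad\mu(w)\ge p/2,\qquad D(w)\le M^{-71}.\tag{3}$$

*Proof* If $H=\{h\}$, all masses are zero or one. Then (3) implies $wh^\omega=h^\omega$, so $w$ is a power of the primitive root of $h$. We let $X$ consist of that root.

Otherwise take $\tau$ from Lemma 4.5 and put $X=X_\tau$. Let $w$ satisfy (3), and write $w=yr$, where $y$ is its longest prefix in $X^*$. The word $y$ has at most $L$ factors, so Lemma 4.2 gives
$$q(y)\mu(r)\ge p/2-L\tau\ge p/4.$$
Hence $\mu(r)>0$ and $\Gamma(y)\le4(L+1)/p\le M$. The word $r$ has no prefix in $X$, so it is a proper prefix of a word of $X$. Moreover $D(yr)\le M^{-71}\le\tau/\Gamma(y)$. As there is no leak, $r$ must be empty. This proves $w\in X^+$.

In particular $H\subseteq X^+$, so $H^\omega\subseteq X^\omega$.

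For the reverse inclusion, let $y\in X^*$ be a proper prefix of a word of $H$, and let $x\in X$. Then
$$\mu(yx)\ge\mu(y)\mu(x)-D(y)\ge p^2-2L\tau>0.$$
So $yx$ is comparable with some $h\in H$. As $H$ is prefix-free, $y$ is a proper prefix of $h$. As $h\in X^+$ and $X$ is prefix-free, the factor of $h$ that follows $y$ is $x$. Thus $yx$ is a prefix of $h$.

Starting from the empty word and repeating this step, we find that every sequence $x_1x_2\cdots$ of words of $X$ has an initial product $x_1\cdots x_j$ in $H$. The same argument applies to the remaining factors, and so $X^\omega\subseteq H^\omega$. □

**Corollary 4.7** *Let $\mu,\mu'$ be the measures of two non-overlapping $(L,p)$-sources. If $|\mu(u)-\mu'(u)|\le M^{-71}/3$ for all words $u$, then the two figures are equal.*

*Proof* The words of each hypothesis satisfy (3) with respect to the measure of the other. □

### 4.3 The Learner

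The learner does not need to find the threshold of Lemma 4.5.

---

**Procedure 1: Exact learning from random examples**

**Input:** $L$, $p$, $\delta$, and access to random examples

1. Put $\theta=M^{-71}/6$ and $\ell=L\lceil p^{-1}\ln(1/\theta)\rceil$.
2. Draw $m=\lceil2\theta^{-2}\ln(2/\delta)\rceil$ examples of level $L+\ell$. Let $\hat\mu(u)$ be the fraction that begin with $u$.
3. Accept each word $w$ with $1\le|w|\le L$ and $\hat\mu(w)\ge3p/4$ such that $|\hat\mu(wz)-\hat\mu(w)\hat\mu(z)|\le3\theta$ whenever $|z|\le\ell$.
4. Output the set $G$ of prefix-minimal accepted words, or any one-letter hypothesis if none is accepted.

---

**Theorem 4.8 (Exact learning in polynomial time)** *Procedure 1 runs in time polynomial in $d$, $L$, $1/p$ and $\log(1/\delta)$. For every non-overlapping $(L,p)$-source $(H,P)$, with probability at least $1-\delta$, it outputs a non-overlapping hypothesis $G$ such that*
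$$G^\omega=H^\omega\quad\text{and}\quad\#G\le\#H.$$
*In particular, $d_{\mathrm H}(\kappa(H),\kappa(G))=0$.*

*Proof* Only prefixes $w$ of examples can be accepted. The test for $z$ holds trivially unless $z$ or $wz$ is a prefix of an example. This gives the time bound.

We use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990): the empirical distribution function of $m$ independent real samples has uniform error greater than $\epsilon$ with probability at most $2e^{-2m\epsilon^2}$. The extensions of a word form an interval in the lexicographic order on $A^{L+\ell}$. Hence, with probability at least $1-\delta$,
$$|\hat\mu(u)-\mu(u)|\le\theta\qquad\text{for all }|u|\le L+\ell.$$

Assume this event. Every word of $H$ is accepted. Every accepted $w$ has $\mu(w)\ge p/2$ and
$$|\mu(wz)-\mu(w)\mu(z)|\le6\theta\qquad\text{for }|z|\le\ell.$$
This inequality also holds for longer $z$. If $\#H\ge2$, every word of length at least $\ell$ has mass at most $(1-p)^{\ell/L}\le\theta$. If $H=\{h\}$, then $h^\omega$ and its shift by $|w|$ both have period $|h|\le\ell$ and agree on their first $\ell$ letters, so they are equal.

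Thus all accepted words satisfy (3), and $G\subseteq X^+$ for the set $X$ of Theorem 4.6. Every sequence in $X^\omega=H^\omega$ begins with a word of $G$. What remains after that word is again in $X^\omega$, because $X$ is prefix-free. Hence $G^\omega=H^\omega$.

Finally, each word of $G$ is comparable with a word of $H$, and is a prefix of it by minimality. This gives $\#G\le\#H$. □

Non-overlapping figures are not identifiable from arbitrary positive presentations, as the family in the proof of Theorem 4.17 of Sugiyama et al (2013) shows. Random presentations suffice, even when $L$ and $p$ are unknown.

**Corollary 4.9** *There is a learner, given neither $L$ nor $p$, that converges almost surely to a correct hypothesis for every non-overlapping $(L,p)$-source. Its expected total time until convergence is polynomial in $d$, $L$ and $1/p$.*

*Proof* At stage $j$, run Procedure 1 with parameters $j$, $1/j$ and $2^{-j}$, and let $\Omega=G^\omega$. Replace each word of $G$ by its shortest nonempty prefix $w$ with $\{\xi:w\xi\in\Omega\}=\Omega$. This takes polynomial time, by testing equivalence of states in the deterministic automaton formed by the proper prefixes of the words of $G$.

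The result is the set of all prefix-minimal nonempty words with this property. It generates $\Omega$ and depends only on $\Omega$. For $j\ge\max\{L,1/p\}$, the probability that some stage from $j$ onwards fails is at most $2^{1-j}$. Since stage $j$ takes time polynomial in $d$ and $j$, both claims follow. □

## 5 Overlapping Figures

We now show that Corollary 4.7 and Theorem 4.8 fail with overlaps, already on the line. The failure does not come from rare generators.

**Theorem 5.1 (Failure of rigidity)** *For every $k\ge2$ there are two sources $(H,P)$ and $(H',P')$ with $d=1$ and the following properties.*

1. *Each has $O(k^7)$ words of length $O(k^4)$, whose probabilities are within a factor $24$ of one another.*
2. *The figures satisfy $d_{\mathrm H}(\kappa(H),\kappa(H'))\ge2^{-O(k^8)}$.*
3. *For every $n$, the laws of their examples of level $n$ have total variation distance $O(nk^42^{-k})$.*

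The two sources will differ by a rapidly oscillating perturbation. The next lemma supplies positive weights that average such oscillations away.

**Lemma 5.2** *Let $\Delta=64k^3$. There are $\beta_0,\dots,\beta_\Delta\in[1/2,3/2]$ such that $\sum_i(-1)^i\beta_iQ(i)=0$ for every polynomial $Q$ of degree less than $k$.*

*Proof* Project the all-ones vector orthogonally onto the space of vectors $((-1)^iQ(i))_{i=0}^\Delta$ with $\deg Q<k$. Write the projection as $v_i=(-1)^iQ_0(i)$, and let $m=\max_{[0,\Delta]}|Q_0|$. The polynomial $Q_0$ has at most $k-1$ monotone pieces. Pairing consecutive terms therefore gives
$$\sum_iv_i^2=\sum_iv_i\le2km.$$
Markov's inequality for polynomials gives $|Q_0'|\le2k^2m/\Delta$ on $[0,\Delta]$. So $|Q_0|\ge m/2$ on a subinterval of length $16k$, and $\sum_iv_i^2\ge4km^2$. Hence $m\le1/2$, and $\beta_i=1-v_i$ has the required properties. □

*Proof of Theorem 5.1* Put $J=20k\Delta$ and $R=J+\Delta+1$, and let $\beta_i=0$ outside $[0,\Delta]$. Define
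$$\psi(x)=\cos^{2k}\frac{\pi x}{2J}\quad(|x|\le J),\qquad\psi(x)=0\quad(|x|>J).$$
On $[-J,J]$, this function is a convex combination of the exponentials with frequencies $\pi l/J$, $|l|\le k$. It vanishes to order $2k$ at $\pm J$. Hence $\psi\in C^k(\mathbb R)$ and $|\psi^{(e)}|\le(\pi k/J)^e$ for $e\le k$. Also, $E(j)=(-1)^j\psi(j)$ has sum zero over the integers, by orthogonality on $\{-J,\dots,J-1\}$.

*Construction.* We work over three letters $a,b,c$, and at the end encode them as $\mathtt{001},\mathtt{010},\mathtt{100}$. Square brackets denote indicators. Put $W(i,0)=[i=0]$. For $1\le j\le J$, put
$$W(i,j)=W(-i,-j)=\psi(j)[i=j]-\frac{\psi(j)}{\beta_0}\beta_{i-j}+8\beta_{i-j-1}.$$
For such $j$, the number $W(i,j)$ lies in $[1,12]$ when $j<i\le j+\Delta+1$, and is zero otherwise.

For $|j|\le J$, let $U'(j)=2[j\neq0]$ and $U(j)=U'(j)+E(j)$. We assign weights as follows, omitting words of weight zero.

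| Word | First source | Second source |
|---|---|---|
| $a^{R-i}\,b\,a^{R+j}$ | $W(i,j)$ | $W(i,j)$ |
| $a^{R-i}\,c\,a^{R+j}$ | $\beta_iU(j)$ | $\beta_iU'(j)$ |

Since $\sum_jE(j)=0$, both sources have the same total weight $S$, and $S\ge2\Delta J$. Dividing by $S$ gives $P$ and $P'$. There are $O(\Delta J)$ words, and all nonzero weights lie in $[1/2,12]$. This proves the first claim.

*The figures differ.* The word $u=a^Rc(a^{2R}b)^J$ is a prefix of a sequence in $H^\omega$, obtained by taking all indices equal to zero. Suppose that it were a prefix of a sequence in $(H')^\omega$. Each generator contains exactly one letter other than $a$. Let $(i_l,j_l)$, $0\le l\le J$, be the indices of the generators containing the successive such letters of $u$.

We have $j_0\neq0$, since $U'(0)=0$. Each run $a^{2R}$ forces $i_l=j_{l-1}$. Moreover, $W(i,j)>0$ and $i\neq0$ imply $0<|j|<|i|$. Hence
$$J\ge|j_0|>|j_1|>\dots>|j_J|>0,$$
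which is impossible.

The encoded letters are the octal digits $1,2,4$. Two points with these digits that first differ at position $n$ are at distance at least $\frac47\,8^{-n}$. As $|u|=O(k^8)$, the second claim follows.

*Oscillations are averaged away.* Let $\mathcal F_t$ be the set of functions on the integers of the form
$$f(j)=\pm(-1)^j\psi(j)\prod_{l=2}^t\psi(j+g_l),\qquad g_l\in\mathbb Z.$$
For $t\le k$, the $k$th derivative of a product of $t$ translates of $\psi$ is at most $(\pi k^2/J)^k$ in absolute value. Taylor's theorem and Lemma 5.2 show that, for $f\in\mathcal F_t$ and every integer $x$,
$$\Bigl|\sum_i\beta_if(x\pm i)\Bigr|\le\frac32(\Delta+1)\frac{(\pi k/20)^k}{k!}\le2\Delta\,2^{-k}=:\eta.\tag{4}$$
Here we used $k^k/k!\le e^k$ and $e\pi/20<1/2$.

*The measures are close.* Let $\mu,\mu'$ be the measures of the two sources over $\{a,b,c\}$. For a signed measure $\nu$, write $\|\nu\|$ for its total variation norm and $w\nu$ for its image under $\xi\mapsto w\xi$. Set
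$$\langle f\rangle=\sum_{|j|\le J}f(j)\,a^{R+j}\mu,\qquad\epsilon_t=\sup_{f\in\mathcal F_t}\|\langle f\rangle\|.$$
Let $f\in\mathcal F_t$ with $t\le k$. Substituting $\mu=\sum_wP(w)\,w\mu$ gives
$$\langle f\rangle=\frac1S\sum_{|g|\le2R}a^{2R+g}\bigl(b\langle f_g^b\rangle+c\langle f_g^c\rangle\bigr),$$
where
$$f_g^b(j)=\sum_if(i+g)W(i,j),\qquad f_g^c(j)=U(j)\sum_i\beta_if(i+g).$$
By (4),
$$|f_g^b(j)-\psi(j)f(j+g)|\le10\eta,\qquad|f_g^c(j)|\le3\eta.$$
The function $j\mapsto\psi(j)f(j+g)$ belongs to $\mathcal F_{t+1}$, and it is identically zero unless $|g|\le2J$. Therefore
$$\epsilon_t\le\frac{4J+1}{S}\,\epsilon_{t+1}+\frac{13\eta(4R+1)(2J+1)}{S}\le\frac12\epsilon_{t+1}+O(J2^{-k}).$$
Since $\epsilon_{k+1}\le2J+1$, it follows that $\epsilon_1=O(k^42^{-k})$.

Let $T\nu=\sum_wP'(w)\,w\nu$. Then
$$\mu-T\mu=\frac1S\sum_i\beta_i\,a^{R-i}c\langle E\rangle,$$
which has norm at most $\epsilon_1$, because $E\in\mathcal F_1$. The operator $T$ does not increase norms, so $\|\mu-T^n\mu\|\le n\epsilon_1$. Finally, $T^n\mu$ and $\mu'$ give the same law to the first $n$ letters, which determine the first $n$ encoded digits. This proves the third claim. □

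**Corollary 5.3** *A learner that identifies each of these two figures with probability at least $2/3$ must, in the worst case, read $\Omega(2^{k/2}/k^2)$ digits. The same holds if it need only achieve error $2^{-Ck^8}$, for a sufficiently large absolute constant $C$.*

*Proof* Either kind of learner distinguishes the two sources. If it reads at most $B$ digits, it can be simulated with $B$ examples of level $B$. The two laws of these data have total variation distance $O(B^2k^42^{-k})$, and this distance must be at least $1/3$. □

## 6 Cost of Learning and the Hausdorff Dimension

Sugiyama et al (2013, Section 6) showed that a figure of dimension $s$ has at least $2^{(s-o(1))k}$ positive words of length $k$. They interpreted this count as a complexity of learning. We can now relate it to the actual cost of identification.

A non-overlapping hypothesis $H$ satisfies the open set condition with the open unit cube. By Hutchinson (1981), the Hausdorff dimension $s_H$ of $\kappa(H)$ solves $\sum_{h\in H}2^{-s_H|h|}=1$. Moreover, the normalized Hausdorff measure on $\kappa(H)$ is the self-similar measure with probabilities $2^{-s_H|h|}$. We call examples from this source *uniform*.

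**Theorem 6.1** *Consider non-overlapping hypotheses with word lengths at most $L$ and dimension at most $s$. Suppose that exact identification from uniform examples is required with probability $2/3$.*

1. *Time $(dL2^{sL})^{O(1)}$ suffices.*
2. *If $2^{sL}$ is an integer in $[3,2^{dL}]$, every learner must read at least $2^{sL}/3$ letters in the worst case.*

*Proof* For the first claim, apply Theorem 4.8 with $1/p=\lceil2^{sL}\rceil$.

For the second, let $H$ consist of $N=2^{sL}$ words of length $L$, and obtain $H'$ by deleting one word. The figures differ, because their dimensions differ. Both sources choose their words with equal probabilities, so one choice can be coupled to agree with probability $1-1/N$. A learner that reads at most $B$ letters sees parts of at most $B$ chosen words. Its two runs then agree with probability at least $1-B/N$. This forces $B\ge N/3$. □

## 7 Exact Learning with Queries

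We return to arbitrary hypotheses. Since cubes are closed, a word can be positive through boundary contact alone. The following lemma controls such contact. Distances in this section are in the maximum norm.

**Lemma 7.1 (Gap)** *Let $G$ be a hypothesis with word lengths at most $L$, and let $|u|=n$. If $\kappa(G)$ is at distance less than $2^{-n-2L}$ from $\rho(u)$, then it meets $\rho(u)$.*

*Proof* Choose $\xi=g_1g_2\cdots\in G^\omega$ with $\rho(\xi)$ within that distance. Let $y=g_1\cdots g_j$ be the shortest initial product of length at least $n$, and put $g=g_{j+1}$. Then $|yg|\le n+2L$. We claim that $\rho(yg^\omega)\in\rho(u)$.

Fix a coordinate. The interval named by the first $n$ digits of $\xi$ is equal or adjacent to the interval named by $u$. In the first case there is nothing to prove. In the second, digits $n+1,\dots,n+2L$ of $\xi$ are all $\mathtt0$ or all $\mathtt1$, according to the side. Then $yg^\omega$ repeats that digit forever and names the common endpoint. □

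**Theorem 7.2 (Exact learning with queries)** *Given $L$, a learner with membership and equivalence queries identifies $K=\kappa(H)$ for every hypothesis $H$ with word lengths at most $L$. Let $N=\#H$, and let $n$ be the greatest length of a counterexample. The learner uses $O(3^dNL(n+L))$ equivalence queries and time polynomial in $3^d$, $N$, $L$ and $n$.*

*Proof* The learner maintains a set $G$ of words of length at most $L$. It starts with $G=\emptyset$ and treats the empty word as its first positive counterexample. After processing each counterexample, it presents $G$ as an equivalence query.

*A counterexample $u$ that is positive for $K$.* Using membership queries, extend $u$ letter by letter to a positive word $u'$ of length $|u|+3L$. At most $3^d$ words of that length name cubes meeting $\rho(u')$. Add to $G$ all their nonempty contiguous subwords of length at most $L$.

This adds a word of $H$ that was missing. To see this, take $h_1h_2\cdots\in H^\omega$ naming a point of $\rho(u')$. Let $h_1\cdots h_j$ be its shortest initial product of length greater than $|u|+2L$. This product has length at most $|u'|$, so each of $h_1,\dots,h_j$ is among the added subwords. If they had all been in $G$ already, then $\kappa(G)$ would have contained a point within $2^{-|u|-2L-1}$ of $\rho(u)$. By Lemma 7.1, $u$ would not have been a counterexample.

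*A counterexample $u$ that is negative for $K$.* Find a product $v=g_1\cdots g_j$ of words of $G$ such that
$$|u|+2L<|v|\le|u|+3L\quad\text{and}\quad\rho(v)\cap\rho(u)\neq\emptyset.$$
Such a product exists, because $\kappa(G)$ meets $\rho(u)$.

It can be found by a graph search with at most $3^d$ states for each length. Indeed, for each length up to $|u|$, at most $3^d$ words name cubes meeting $\rho(u)$. Beyond that length, the permitted next letters depend only on the first $|u|$ letters: in each coordinate where these differ from $u$, a constant digit is forced.

By Lemma 7.1 applied to $H$, the word $v$ is negative for $K$. The empty word is positive. Membership queries therefore find an $i$ such that $g_i\cdots g_j$ is negative and $g_{i+1}\cdots g_j$ is positive. Prefixing a positive word by a word of $H$ keeps it positive. Hence $g_i\notin H$, and the learner removes it from $G$.

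Words of $H$ are never removed, so there are at most $N$ positive counterexamples. Together they add at most $3^dNL(n+3L)$ words. This also bounds the number of negative counterexamples. □

The same graph search decides whether a given word is positive for $\kappa(G)$. Equivalence queries can therefore be replaced by random labeled examples in the standard way (Angluin 1987a). For fixed $d$, this gives polynomial-time PAC classification with membership queries, under every distribution on words of length at most $n$. The membership queries are essential.

**Proposition 7.3** *Distribution-free prediction of the labels of $\kappa(H)$ from labeled examples alone is at least as hard as the same problem for deterministic finite automata, even for $d=1$.*

*Proof* Take a finite automaton with states $0,\dots,m-1$ and initial state $0$. Let $H$ contain the word $c$, the word $a^{m-i}b_\sigma a^j$ for each transition from $i$ to $j$ on $\sigma\in\{0,1\}$, and the word $a^{m-i}e$ for each accepting state $i$. Map an input $\sigma_1\cdots\sigma_n$ to
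$$u=c\,a^mb_{\sigma_1}\cdots a^mb_{\sigma_n}\,a^me.$$
Each run $a^m$ forces consecutive generators to agree on a state. So $u$ is a prefix of a sequence in $H^\omega$ exactly when the input is accepted.

Encode the five letters by the octal digits $1,\dots,5$. Every point of the figure then lies in the interior of each of its octal intervals. Hence $u$ is positive exactly when it is such a prefix. □

By Kearns and Valiant (1994), a polynomial-time predictor for deterministic automata would allow the RSA function to be inverted in polynomial time. The construction above also works for nondeterministic automata. It thus shows that a deterministic automaton for $H^\omega$ can need exponentially many states in $m$, so Theorem 7.2 does not follow from learning that automaton.

## 8 Conclusion

We have shown that exact learning of dyadic self-similar figures is possible in polynomial time. Random positive examples suffice when the generators do not overlap, and for uniform examples the Hausdorff dimension governs the cost. With overlaps, random examples can hide a difference between figures for exponentially long, while queries still find it efficiently.

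The exponent in Theorem 4.6 has not been optimized, and the resulting sample bound is far from practical. Our results also leave one intermediate case open: learning from random examples when the hypothesis satisfies the open set condition but is not prefix-free.
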